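\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bag}{\mathit{bag}}
\newcommand{\child}{\mathit{child}}

\title{A Dichotomy for the Size of Monadic Datalog Programs:\\
Abduction and Set Quantifiers over Finite Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlob, Pichler and Wei translate MSO queries into quasi-guarded monadic datalog programs over a tree decomposition of width $w$. In general, each block of set quantifiers costs one exponential in $w$. Yet their hand-written program for PRIMALITY, an abduction problem for Horn clauses with two such blocks, has only $2^{O(w\log w)}$ predicates.

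We determine for which constraint languages this saving occurs. Let $\Gamma$ be a finite language over a finite domain that contains all constants, and consider abduction over $\Gamma$ with one clause as the observation. If $\Gamma$ has a Taylor polymorphism, the relevant hypotheses are computed by a quasi-guarded monadic program of size $2^{w^{O(1)}}$. Otherwise every such program has size $2^{2^{\Omega(w)}}$. More generally, for formulae with $j$ blocks of set quantifiers in front of satisfiability tests over $\Gamma$, a tower of height $j$ suffices if $\Gamma$ is Taylor, and height $j+1$ is needed in the worst case otherwise. No complexity assumption is used. We also show that PRIMALITY requires size $2^{\Omega(w\log w)}$.
\end{abstract}

\section{Introduction}

By Courcelle's Theorem \cite{Cou}, properties expressible in Monadic Second Order logic (MSO) are decidable in linear time on structures of treewidth $w$. The use of this result depends on the factor hidden in the word ``linear''. The standard construction pays one exponential in $w$ for each block of set quantifiers. Under the Exponential Time Hypothesis (ETH), such towers cannot be avoided in general; see \cite{LPSXZ} for recent bounds.

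Gottlob, Pichler and Wei \cite{GPW} proposed to write these algorithms as quasi-guarded monadic datalog programs over the structure and its tree decomposition. The hidden factor then becomes the size of the program. Their main example is PRIMALITY, which asks whether an attribute belongs to a key of a relational schema. Its MSO definition has the shape $\exists\forall$, but their program, written out in monadic form, has only $2^{O(w\log w)}$ predicates. They note that PRIMALITY is essentially the relevance problem of abduction for definite Horn theories, and they expect their method to apply widely. For arbitrary clauses \cite{GPW08}, however, abduction is doubly exponential in $w$ under ETH \cite{LMM}. Which theories behave like Horn clauses?

We answer this question for all finite constraint languages $\Gamma$ with constants. A \emph{test} asks whether a set of $\Gamma$-constraints, selected locally from the input by means of set variables, is satisfiable. In MSO, a test is a block of set quantifiers. Let $\Sigma_j(\Gamma)$ consist of the formulae with $j$ further blocks in front of a Boolean combination of tests. One free individual variable is allowed if $j\ge1$. Relevance, with one clause as the observation, belongs to $\Sigma_1(\Gamma)$. Put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. Throughout, a \emph{program} is a quasi-guarded monadic program over a given decomposition of width $w$.

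\begin{theorem}\label{main}
Let $\Gamma$ be a finite constraint language over a finite domain that contains all constants, and let $j\ge 0$.
\begin{enumerate}
\item If $\Gamma$ is Taylor, every formula in $\Sigma_j(\Gamma)$ has programs of size $\exp_j(w^{O(1)})$.
\item Otherwise every such formula has programs of size $\exp_{j+1}(O(w))$, and some formula requires size $\exp_{j+1}(\Omega(w))$. For $j=0$ satisfiability is such a formula, and for $j=1$ relevance is.
\end{enumerate}
\end{theorem}

The Taylor languages are those whose satisfiability problem was shown to be tractable by Bulatov \cite{Bul} and Zhuk \cite{Zhu20}. Very recently, these problems were also solved by combining consistency checking with integer linear algebra \cite{Univ}. A fast algorithm for the tests does not yield Theorem~\ref{main}, however. It places relevance in NP, and problems in NP can be doubly exponential in the treewidth under ETH \cite{Fou}. What we need is that a test can be decided, in both directions, while only $w^{O(1)}$ bits cross any bag, however large the instance is. For languages of bounded width \cite{BK} or with few subpowers \cite{IMMVW}, this can be obtained from the known algorithms. For Taylor languages in general, we know of no earlier bound for relevance below the doubly exponential one.

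Our programs pass polynomial equations of bounded degree, modulo several primes, up the decomposition, and they pass forbidden values down. Three difficulties arise in proving this correct.
\begin{itemize}
\item A subtree may define any of doubly exponentially many relations on its bag, so short messages cannot be exact. We show that they are exact on certain \emph{stable} tuples, and that these suffice.
\item The relations need not resemble solution sets of equations. We retract them onto nilpotent loops of prime power order, where they do.
\item Fixing one variable may restrict all variables of a child's bag, and we cannot afford to consult the child under each such assumption. A transfer lemma shows that the equations already sent remain sufficient.
\end{itemize}

The paper is organized as follows. Section~\ref{prelim} contains the definitions and the results we quote; the theorem of Bulatov and Zhuk is not among them. Sections~\ref{stable} and~\ref{equations} treat stable elements and equations, and Section~\ref{describe} combines them. The programs are constructed in Section~\ref{programs}. Section~\ref{lower} proves the lower bounds, including one for PRIMALITY. We conclude in Section~\ref{conclusion}.

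\section{Preliminaries}\label{prelim}

\subsection{Treewidth and Datalog}

We use the normalized tree decompositions of \cite{GPW}. Bags are tuples of $w+1\ge2$ distinct elements. An inner node either has two children with the same bag as itself, or one child whose bag is obtained by a permutation or by replacing the first entry. We exclude the identity permutation. The structure $\A_{td}$ extends a $\tau$-structure $\A$ by the nodes of a decomposition and the relations $\mathit{root}$, $\mathit{leaf}$, $\child_1$, $\child_2$ and $\bag$.

A \emph{program} is a datalog program over this signature whose intensional predicates have arity at most one. Extensional atoms may be negated, as in \cite[Theorem 4.5]{GPW}. Every rule must be \emph{quasi-guarded}: it has a positive extensional atom from whose variables all others are reached along positive $\child_i$-atoms, in either direction, and along positive $\bag$-atoms, from the node to its entries. The size of a program is its number of symbols. A program of size $s$ is evaluated in time $O(s\cdot|\A_{td}|)$ \cite[Theorem 4.4]{GPW}. Constants in asymptotic notation may depend on the language and the formula.

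\subsection{Constraint Languages and Abduction}

A \emph{language} $\Gamma$ is a relational structure with a finite signature and a finite domain $K$, where $|K|\ge2$. We assume that it contains the \emph{constants}, i.e., the unary relations $\{b\}$ for $b\in K$. An \emph{instance} is a finite structure of the same signature. Its elements are variables, its atoms are constraints, and a solution is a homomorphism to $\Gamma$. A \emph{polymorphism} is a homomorphism $\Gamma^n\to\Gamma$. Because of the constants, polymorphisms are idempotent. The language is \emph{Taylor} if it has a cyclic polymorphism, i.e., one with $c(x_1,\dots,x_\ell)=c(x_2,\dots,x_\ell,x_1)$ and $\ell\ge2$.

\begin{definition}
Let $\tau$ be a signature. A \emph{test} is a finite list of rules $R(\bar y)\leftarrow\alpha(\bar z),\beta(\bar z)$. Here $R$ is a relation of $\Gamma$, the variables $\bar y$ are among $\bar z$, and $\alpha$ is a $\tau$-atom containing all of $\bar z$. It may be omitted if $\bar z$ is a single variable. The formula $\beta$ is quantifier-free and may use set variables and equalities with a free variable $x$. The test \emph{holds} if the instance produced by its rules has a solution.

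The class $\Sigma_j(\Gamma)$ consists of the formulae $\exists\bar X_1\forall\bar X_2\cdots Q\bar X_j\,\psi$, where $\psi$ is a Boolean combination of tests. For $j=0$ these must be sentences. For $j\ge1$ the variable $x$ may be free.
\end{definition}

An \emph{abduction problem} (cf.\ \cite{EG,CZ}) consists of an instance $\A$ and two sets $H,N$ of assignments $v=b$, given by unary relations. The members of $H$ are the hypotheses. The observation is the clause saying that some assignment in $N$ fails. A set $Y\subseteq H$ is an \emph{explanation} if $\A+Y$ is satisfiable and $\A+Y+N$ is not. A variable is \emph{relevant} if it occurs in an inclusion-minimal explanation.

\begin{example}\label{relevance}
A variable $x$ is relevant iff there are $Y\subseteq H$ and a hypothesis $h$ of the form $x=b$ such that $\A+Y+h$ and $\A+Y+N$ are satisfiable, but $\A+Y+h+N$ is not. Indeed, a minimal explanation inside such a set $Y+h$ must contain $h$. Conversely, remove $h$ from a minimal explanation to obtain $Y$. Representing $Y$ by one set variable for each $b\in K$, we see that relevance is in $\Sigma_1(\Gamma)$.
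\end{example}

\subsection{Algebras}

Until the end of Section~\ref{describe}, $\Gamma$ is Taylor. We quote \cite{BBBKZ}, with the numbering of its first arXiv version. By its Theorem 3.2 and Section 5, there is a cyclic polymorphism $c$ of prime arity $\ell>|K|$ such that $(K,c)$ is a \emph{minimal Taylor algebra}. So is everything obtained from it by finite powers, subalgebras and quotients, and ``algebra'' will mean one of these. We write $\le$ for subalgebras and $R_J$ for the projection of a relation $R$ to the coordinates $J$. A relation is \emph{subdirect} if it projects onto each factor.

A nonempty $C\le B$ is a \emph{center} if, for some ternary term $g$,
\[
g(C,C,B)\cup g(C,B,C)\cup g(B,C,C)\subseteq C .
\]
In that case $(C\times B)\cup(B\times C)\le B^2$ \cite[Theorem 5.9]{BBBKZ}. Apply $c$ to a tuple and a cyclic shift of it. It follows that the value of $c$ is in $C$ whenever more than $\ell/2$ cyclically consecutive arguments are. Hence one term serves for all centers, and we fix it:
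\[
g(x,y,z)=c(x,\dots,x,y,\dots,y,z),
\]
with $(\ell-1)/2$ copies each of $x$ and $y$. An algebra without proper centers is \emph{center-free}. We use the following facts.
\begin{itemize}
\item[(A1)] If $F$ is center-free and $T\le F^2$ is subdirect and connected as a bipartite graph, then $T=F^2$ \cite[Corollary 4.5]{BBBKZ}.
\item[(A2)] If $F$ is center-free and $T\le D\times F$ is subdirect, then $\{b:\{b\}\times F\subseteq T\}$ is empty or a center of $D$ \cite[Proposition 4.3]{BBBKZ}.
\item[(A3)] If $T\le F^3$ has full binary projections and any two coordinates determine the third, then $F$ is an affine module \cite[Proposition 4.8 and Theorem 3.4]{BBBKZ}. Being cyclic, $c$ is then the average. So if $F$ is simple, it is $\Z_p$ with the average, for a prime $p$.
\end{itemize}
A \emph{polynomial} is a term in which some variables have been replaced by elements, called its \emph{parameters}. From tame congruence theory we need one fact, valid for arbitrary finite algebras.
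\begin{itemize}
\item[(A4)] Let $\beta$ be a minimal nonzero congruence of $M$. Suppose that every unary polynomial is a permutation or is constant on each $\beta$-class, and that the polynomials induce a one-dimensional vector space on each $\beta$-class. (So $M$ is minimal of type 2 and equals its body.) Then $M$ has a Mal'cev polynomial and is nilpotent of prime power order \cite[Theorems 4.31 and 13.9]{HM}.
\end{itemize}

\section{Stable Elements}\label{stable}

This section is a variant of Zhuk's theory of strong and linear subalgebras \cite{Zhu20,Zhu24}; the word ``stable'' is from Brady \cite{Bra}. Our definition differs from theirs, so we give proofs.

\begin{definition}
A \emph{step} $C\prec B$ is either a proper center of $B$, or a class of a congruence whose quotient is simple, nontrivial and center-free. It is \emph{$p$-linear} if it is a class with quotient $\Z_p$. All other steps are \emph{nonlinear}. A subset of $B$ is \emph{stable} if it is reached from $B$ by zero or more steps. An element is stable if its singleton is.
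\end{definition}

Preimages under surjective homomorphisms preserve steps and their kinds. A nontrivial algebra has a step: if it is center-free, take a class of a maximal congruence. So every stable set contains a stable element. Images of centers are centers, hence a center maps onto every center-free quotient. A product of two center-free algebras is center-free, since the projection and the fibres of a center are centers.

\begin{lemma}\label{link}
Let $F$ be simple and center-free, let $T\le D\times F$ be subdirect, and put $N(b)=\{a:(b,a)\in T\}$. If some $N(b)$ has more than one element, then $\{b:N(b)=F\}$ is a center of $D$. In particular, $T=D\times F$ if $D$ is also center-free.
\end{lemma}

\begin{proof}
The pairs lying in a common $N(b)$ form a reflexive symmetric subalgebra of $F^2$. Its transitive closure is a nonzero congruence, so it is connected, and by (A1) it is $F^2$. Suppose that any $n\ge2$ elements lie in a common $N(b)$, and fix $a_1,\dots,a_{n-1}$. The pairs lying in a common $N(b)$ with these elements form a subalgebra. It contains all $(a_1,y)$ and $(y,a_1)$, so it is $F^2$ by (A1). By induction, some $N(b)$ is $F$. Now apply (A2).
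\end{proof}

\begin{lemma}\label{meet}
If $X$ and $Y$ are stable in $B$ and intersect, then $X\cap Y$ is stable in $X$. If $Y$ is a step, then $X\cap Y$ is $X$ or a step of the same kind.
\end{lemma}

\begin{proof}
First let both be steps. The claim is clear if $Y$ is a center or $X=Y$. Otherwise $Y$ is a class with quotient $F$, and it suffices that $X$ maps onto $F$. This holds if $X$ is a center. If $X$ is a class of another maximal congruence, it follows from Lemma~\ref{link}. In general, take chains of steps $(X_i)$ and $(Y_j)$. By induction on $i+j$, both $X_{i+1}\cap Y_j$ and $X_i\cap Y_{j+1}$ are either all of $X_i\cap Y_j$ or steps in it of the original kind.
\end{proof}

\begin{lemma}\label{helly}
Let $C\prec B$ be nonlinear. If some stable subsets of $B$ have a common element and each of them meets $C$, then they have a common element in $C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{meet} it suffices to treat two sets $X,Y$. First let them be steps. We may assume that $C,X,Y$ are distinct, so the classes among them belong to distinct congruences. If all three are centers, apply $g$ to elements of the three pairwise intersections. If exactly two are centers, their intersection is a center and maps onto the quotient of the third. If exactly one is a center, it maps onto the product of the other two quotients, which is a center-free quotient of $B$ by Lemma~\ref{link}.

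If all three are classes, consider the image $T$ of $B$ in the product of the three quotients. By Lemma~\ref{link}, its binary projections are full, and either $T$ is full or any two coordinates determine the third. In the latter case, fixing one coordinate gives an isomorphism between the other two quotients. Then (A3) makes $C$ linear, a contradiction.

For chains $(X_i)$ and $(Y_j)$, show $C\cap X_i\cap Y_j\ne\emptyset$ by induction on $i+j$. This is given if $i=0$ or $j=0$. Otherwise use the case of steps inside $X_{i-1}\cap Y_{j-1}$.
\end{proof}

\begin{lemma}\label{image}
Let $f\colon R\to D$ be a surjective homomorphism and let $x\in R$ be stable.
\begin{enumerate}
\item Let $F$ be a simple center-free quotient of $R$. If some fibre of $f$ has more than one image in $F$, then the fibre through $x$ maps onto $F$.
\item The element $f(x)$ is stable in $D$.
\end{enumerate}
\end{lemma}

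\begin{proof}
(1) Let $N(y)\le F$ be the image of the fibre through $y$. By Lemma~\ref{link}, $Z=\{y:N(y)=F\}$ is the preimage of a center of $D$. We show that if $X\le R$ meets $Z$, then so does every step $X'\prec X$. This gives $x\in Z$. For a class it holds because $X\cap Z$ is a center of $X$. For a center, choose $y\in X'$ with $N=N(y)$ maximal, and choose $z\in X\cap Z$. Then $g(y,y,z)\in X'$ and
\[
N(g(y,y,z))\supseteq g(N,N,F)\supseteq N .
\]
So $g(N,N,F)=N$, and likewise for the other two positions. Thus $N$ is a center of $F$, and $y\in Z$.

(2) Use induction on $|R|$, and let $X$ be the first step towards $x$. We are done if $f(X)$ is $D$ or a step of $D$. Otherwise $X$ is a class of a congruence that does not contain the kernel of $f$, so (1) applies. Then $x\in Z$, and $f(Z)\subseteq f(X)$ is a proper center. By Lemma~\ref{meet}, $x$ is stable in $Z$, and we apply the induction hypothesis to $Z$.
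\end{proof}

Call a prime $p\le|K|$ \emph{active} if $\Z_p$ is one of our algebras. For such $p$, a unary polynomial $t(x,\bar r)$ is a \emph{$p$-unit} if $x$ has a nonzero coefficient in the affine function that $t$ defines on $\Z_p$. Compositions of $p$-units are $p$-units. The three coefficients of $g$ add up to 1, which gives the following.
\begin{itemize}
\item[$(*)$] If $C$ is a center of $B$ and $r\in C$, then one of $g(x,r,r)$, $g(r,x,r)$, $g(r,r,x)$ is a $p$-unit. It maps $B$ into $C$.
\end{itemize}

\begin{lemma}\label{move}
Let $E\le D$ contain all stable elements of $D$.
\begin{enumerate}
\item If $B$ is stable in $D$ and $C\prec B$, then $C\cap E$ is $B\cap E$ or a step in it of the same kind.
\item For active $p$, each $z\in D$ is mapped to a stable element by a $p$-unit with parameters in $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every stable set meets $E$. This applies to all classes of the congruence of a step, and (1) follows. For (2), suppose that $z$ lies in a stable set $B$ with $|B|>1$. If $B$ has a proper center, move $z$ into it by $(*)$. Otherwise pass to the class of $z$ under a maximal congruence. Repeat.
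\end{proof}

From now on every coordinate $u$ has a nonempty \emph{domain} $D_u\le K$. We let $E_u$ be the subalgebra generated by the stable elements of $D_u$. A tuple is called \emph{stable} if each entry is stable in its domain.

\begin{lemma}\label{descent}
Let $R\le\prod_u E_u$ be subdirect, let $x$ be a stable tuple on a set $J$ of coordinates, and let $j\notin J$. Let $B$ be stable in $D_j$ and $C\prec B$. Suppose that some $r\in R$ has $r_J=x$ and $r_j\in B$. Then some $r\in R$ has $r_J=x$ and $r_j\in C$, provided that one of the following holds.
\begin{itemize}
\item[(a)] The step is nonlinear, and for each $u\in J$ some $s\in R$ has $s_u=x_u$ and $s_j\in C$.
\item[(b)] The step is linear, and there is a \emph{fork}: two tuples of $R$ that agree on $J$ and whose $j$-th entries lie in different classes of $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Work in $R'=\{r\in R:r_j\in B\}$. By Lemmas~\ref{move}(1) and~\ref{meet}, the sets $\{r\in R':r_u=x_u\}$ are stable in $R'$, and so is their intersection. The set $\{r\in R':r_j\in C\}$ is $R'$ or a step of the same kind as $C$. In case (a), use Lemma~\ref{helly}. In case (b), apply Lemma~\ref{image}(1) to the projection onto $J$ and a stable element of the intersection.
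\end{proof}

\section{Equations}\label{equations}

\subsection{Closed Systems}

A function $K^V\to\F_p$ has \emph{degree} at most $e$ if it is a sum of functions that each depend on at most $e$ of the variables in $V$. We shall fix constants $2\le d\le k-2$ below. A \emph{system} $\I$ consists of a vector space $\I_p$ of functions of degree at most $k$ for each prime $p\le|K|$. A member $f$ stands for the equation $f=0$. For $W\subseteq V$, let $\I[W]$ consist of the members of degree at most $d$ that depend only on $W$. A zero of $\I$ is a common zero for all primes. The system is \emph{closed} if the following hold.
\begin{itemize}
\item[(C1)] If $f\in\I_p$ has degree less than $k$ and $h$ depends on one variable, then $hf\in\I_p$.
\item[(C2)] Let $|J|\le k$, and let $P\subseteq K^J$ be the zero set of the members of $\I_p$ that depend only on $J$. Then every $\I_{p'}$ contains all functions of $J$ that vanish on $P$.
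\end{itemize}
This is the polynomial calculus \cite{CEI} of bounded degree, with an exchange of forbidden tuples between primes. Passing to the closure does not change the zeros. In a closed system, the set $P$ in (C2) does not depend on $p$. We call it the \emph{support} $P_J$. For $J'\subseteq J$, it projects onto $P_{J'}$.

Extend the operation $c$ multilinearly to formal $\F_p$-linear combinations of tuples in $K^V$. A space $\G$ of functions is \emph{invariant} if its annihilator $\G^\perp$ is closed under this operation. This does not depend on unused variables. The zeros of an invariant space form a subalgebra. If $q$ is a unary polynomial whose parameters are zeros of $\G$, then $q$ preserves $\G^\perp$, so $f\circ q\in\G$ for all $f\in\G$. The functions of $J$ that vanish on a subalgebra of $K^J$ form an invariant space.

\begin{lemma}\label{invariant}
If $\I$ is invariant, then so are $\I[W]$ and the closure of $\I$.
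\end{lemma}

\begin{proof}
Sums of invariant spaces are invariant. Let $\G$ be invariant, and let $\mathcal F$ be the space of all functions of $W$ of degree at most $e$. Since $\mathcal F$ is closed under composition with unary polynomials, a value of $c$ lies in $\mathcal F^\perp$ as soon as one argument does. So $(\G\cap\mathcal F)^\perp=\G^\perp+\mathcal F^\perp$ is closed under $c$. This proves the first claim and shows that (C2) adds invariant spaces.

For (C1), consider the span of all $hf$ with $f\in\G$ and $h$ a function of the variable $v$. Its annihilator consists of the combinations whose part with $x_v=b$ is in $\G^\perp$ for every $b$. This set is closed under $c$ by multilinearity.
\end{proof}

\subsection{Triangular Loops}

A \emph{triangular loop} is a set $\F_p^h$ with an operation $*$ that has identity $0$ and the form
\[
(x*y)_l=x_l+y_l+\gamma_l(x_1,\dots,x_{l-1},y_1,\dots,y_{l-1}).
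\]
We call $l$ the \emph{level} of the coordinate. The left and right translations are unitriangular permutations, so they generate a $p$-group.

\begin{lemma}\label{local}
Let $S$ be an algebra and $p$ an active prime. There are an idempotent $p$-unit $e$ and a binary polynomial $*$ of $S$ such that $e\circ\pi$ permutes $e(S)$ for every $p$-unit $\pi$ of $S$, and every homomorphic image of $(e(S),*)$ is isomorphic to a triangular loop.
\end{lemma}

\begin{proof}
Choose a $p$-unit with smallest image. Let $e$ be a power of it that is idempotent and has coefficient 1. Since $e\circ\pi\circ e$ is a $p$-unit, its image is all of $e(S)$. This is the first claim.

Let $M$ be the structure induced on $e(S)\times\Z_p$ by the polynomials of $S\times\Z_p$, and let $\beta$ be the kernel of the first projection. A unary polynomial of $M$ is a permutation if its coefficient on $\Z_p$ is nonzero, and is constant on each $\beta$-class otherwise. On each class the polynomials induce exactly the affine operations. Let $t$ be a term that is $x-y+z$ on $\Z_p$. Then $e(t(x,y,z))$ is a permutation in each argument, so the polynomial permutations of $M$ are transitive. Hence $\beta$ is minimal, and (A4) applies.

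It follows that $S$ has a polynomial $m$ for which $(e(S),m)$ is a nilpotent Mal'cev algebra whose order is a power of $p$. Fix $o\in e(S)$. Then $x*y=m(x,o,y)$ is a centrally nilpotent loop \cite[Chapter 7]{FM}. Its homomorphic images are again such loops of $p$-power order. A central series with factors of order $p$ gives the coordinates.
\end{proof}

Let $U=\prod_{v\in V}U_v$ be a product of triangular loops over $\F_p$, each with at most $|K|$ elements. Degrees of functions on $U$ are defined as before. A nonempty subset closed under $*$ is a subloop. The next lemma uses generators ordered by levels, as in Mayr's membership algorithm \cite{May}.

\begin{lemma}\label{retract}
There is a number $d_0\ge1$, depending only on $|K|$, with the following property. Let $L$ be a subloop of $U$, and let $I(L)$ consist of the functions of degree at most $d_0$ that vanish on $L$. Then $L$ is the zero set of $I(L)$. Every function of degree $e$ that vanishes on $L$ is a sum of products $hf$ with $f\in I(L)$ and $\deg h\le|K|d_0e$.
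\end{lemma}

\begin{proof}
Write $x^{(l)}$ for the vector of all coordinates of level $l$. The vectors $n^{(l)}$, for those $n\in L$ that vanish below level $l$, form a vector space $N_l$. Suppose that $x,y\in L$ agree below level $l$. Then the solution $n\in L$ of $y*n=x$ vanishes below level $l$, and so $x^{(l)}-y^{(l)}\in N_l$.

We define a map $\rho\colon U\to L$. Given $x$, start with $y=0$ and treat the levels in order. For level $l$, fix $n_1,\dots,n_r\in L$ that vanish below $l$ and give a basis of $N_l$, and fix a linear projection onto $N_l$. Write the projection of $x^{(l)}-y^{(l)}$ as $\sum_i\alpha_in_i^{(l)}$ with $0\le\alpha_i<p$. Multiply $y$ on the right by $n_1^{\alpha_1},\dots,n_r^{\alpha_r}$ in turn, where powers are bracketed from the left. Let $\rho(x)$ be the final $y$. If $x\in L$, then $y$ agrees with $x$ on all levels treated so far. So $\rho$ is the identity on $L$.

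Consider a left-bracketed product of any number of maps $U\to U$ whose coordinates have degree at most $\Delta$. A coordinate of level $l$ of the product is a sum of coordinates of the factors and values of $\gamma_l$. By induction on $l$, it has degree at most $(2|K|)^{l-1}\Delta$, regardless of the number of factors. Moreover, the coordinates of $n_i^{\alpha_i}$ are polynomials of degree less than $p$ in $\alpha_i$. So each of the at most $|K|$ rounds increases degrees by a bounded factor. Let $d_0$ bound the degrees of the coordinates of $\rho$.

For each coordinate $\xi$, the function $\xi-\xi\circ\rho$ belongs to $I(L)$, and these functions define $L$. A function $f$ of degree $e$ is a polynomial of total degree at most $|K|e$ in the coordinates. If it vanishes on $L$, then $f=f-f\circ\rho$. Replacing the factors of each monomial one at a time gives the required sum.
\end{proof}

We now let $d$ be the maximum of $d_0+1$ and the arities of $\Gamma$, and we put $k=|K|^2d^2$.

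\begin{lemma}\label{null}
Let $\G$ be a space of functions on $U$ of degree at most $d$ that vanish at $0$, and suppose that $\G^\perp$ is closed under the bilinear extension of $*$. Let $\J\supseteq\G$ be a space such that $hf\in\J$ whenever $f\in\J$ and $\deg h+\deg f<k$. Then $\G$ vanishes on some subloop $L$ with $I(L)\subseteq\J$.
\end{lemma}

\begin{proof}
Let $L$ be a minimal subloop with $I(L)\subseteq\J$. It exists because $I(U)=0$. Suppose that the restriction $\G'$ of $\G$ to $L$ is nonzero. The translations of $L$ generate a $p$-group. Hence $\F_p^L$ has a complete flag of subspaces preserved by them, beginning with the constants, with trivial action on the successive quotients. Choose $f\in\G$ whose restriction is nonzero and appears as early as possible in this flag, and let $\mathcal F$ be the preceding subspace. Then $\mathcal F\cap\G'=0$, and $\mathcal F$ contains the constants because $f(0)=0$.

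On $L^2$, the function $\delta(x,y)=f(x*y)-f(x)-f(y)$ belongs to $\mathcal F$ in each argument. So it lies in $\mathcal F\otimes\mathcal F$. Let $\mu,\nu\in\G^\perp$ be supported on $L$. Since $\mu$, $\nu$ and $\mu*\nu$ annihilate $f$, the product $\mu\otimes\nu$ annihilates $\delta$. As $\mathcal F\cap\G'=0$, every linear functional on $\mathcal F$ is given by such a $\mu$. Hence $\delta=0$, and $L'=\{x\in L:f(x)=0\}$ is a proper subloop.

For $h\in I(L')$ write $h=hf^{p-1}+h(1-f^{p-1})$. The first summand is in $\J$. The second vanishes on $L$ and has degree at most $|K|d$. It is in $\J$ by Lemma~\ref{retract}, since $|K|^2dd_0+d_0<k$. So $I(L')\subseteq\J$, contrary to minimality.
\end{proof}

\section{Describing Relations by Equations}\label{describe}

Call a system \emph{admissible} if it is closed and invariant and its unary supports are the domains $D_v$. Its supports $P_J$ are then subdirect subalgebras of $\prod_{v\in J}D_v$. Given a variable $i$ and $B\subseteq D_i$, we write $R^B=\{r\in R:r_i\in B\}$ and $R^B_u=(R^B)_u$. A projection with a repeated index, such as $R_{ii}$, is a diagonal. Polynomials whose parameters are tuples act coordinatewise, also on partial tuples.

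\begin{definition}
An admissible system $\I$ \emph{describes} $R\le\prod_{v\in W}E_v$ if $\I[W]$ vanishes on $R$ and the following hold.
\begin{itemize}
\item[(D1)] For $J\subseteq W$ with $|J|\le2$, every stable tuple in $P_J$ lies in $R_J$.
\item[(D2)] For every active $p$, every $i\in W$ and every stable $B\subseteq D_i$, there is a $p$-unit $q$ with parameters in $R^B$ such that $q(y)\in R_{W'}$ whenever $i\in W'\subseteq W$ and $y$ is a zero of $\I_p[W']$ with $y_i\in B$.
\end{itemize}
\end{definition}

By (D1), $R$ is nonempty and subdirect in $\prod E_v$. A system that describes $R$ also describes its projections. Our aim is to show that conjunctions are described as well.

\begin{lemma}\label{extend}
If $\I$ describes $R$ and $W'\subseteq W$, then every stable zero $x$ of $\I[W']$ lies in $R_{W'}$.
\end{lemma}

\begin{proof}
Suppose that $x_J\in R_J$, and let $j\in W'\setminus J$. Follow a chain of steps from $D_j$ to $\{x_j\}$, keeping a tuple $r\in R$ with $r_J=x_J$ and with $r_j$ in the current set $B$. At a nonlinear step, (D1) gives condition (a) of Lemma~\ref{descent}. At a $p$-linear step there is nothing to do if $r_j$ and $x_j$ are in the same class. Otherwise take $q$ from (D2) for $j$ and $B$. It permutes the classes of $B$, being a $p$-unit with parameters in $B$. So $q(x)$ and $q(r)$ yield a fork, which is condition (b).
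\end{proof}

For the next two lemmas, let $\I$ be admissible on $V$. Let $S\le\prod_{v\in V}E_v$ satisfy (D1), and let $\I[V]$ vanish on $S$. Fix an active $p$, a variable $i\in V$ and a stable $B\subseteq D_i$.

The set $(P_{iu})^B$ is stable in $P_{iu}$. By Lemma~\ref{image}(2) its stable elements have stable entries, so they lie in its subalgebra $(S^B)_{iu}$. Apply Lemma~\ref{move}(2) repeatedly, lifting parameters to $S^B$. We obtain a $p$-unit $q_0$ with parameters in $S^B$ such that
\begin{equation}\label{q0}
q_0\big((P_{iu})^B\big)\subseteq (S^B)_{iu}\qquad\text{for all }u\in V.
\end{equation}

\begin{lemma}[Transfer]\label{transfer}
Let $\I'$ describe a relation $R$ on $W\subseteq V$, where $\I'[W]\subseteq\I$ and $S_W\subseteq R$. Let $z$ be a zero of $\I_p[V]$ with $z_i\in B$. Then $\pi(z_W)\in R$ for a $p$-unit $\pi$ with parameters in $R\cap\prod_{u\in W}S^B_u$.
\end{lemma}

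\begin{proof}
We repeatedly replace $z$ by its image under such a unit. By (\ref{q0}) and Lemma~\ref{move}(2), we may assume that $a=z_i$ is stable and that $(a,z_u)\in S_{iu}$ for all $u$. Give each $u\in W$ its own copy $u'$ of the variable $i$, with domain $D_i$. Let
\[
\hat R=\{r: r_W\in R\text{ and }(r_{u'},r_u)\in S_{iu}\text{ for all }u\in W\}.
\]
This relation is subdirect. Since the copies are independent, every tuple of $R$ extends to it. Let $\hat z$ extend $z_W$ by the value $a$ on all copies.

We treat the variables $j\in W$ in order. Let $J$ consist of all copies and the variables before $j$. We keep $\hat z_J$ stable, and we keep a stable set $B'\ni z_j$ and a tuple $r\in\hat R$ with $r_J=\hat z_J$ and $r_j\in B'$. At the start, $r$ comes from a tuple of $S$ with $i$-th entry $a$. Each variable begins with $B'=D_j$. We only apply $p$-units whose parameters lie in $\hat R$ and agree with $\hat z$ on $J$. On $W$ these are of the required form. They fix $\hat z_J$, keep $(a,z_u)$ in $S_{iu}$, and keep $z_W$ a zero of $\I'_p[W]$.

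\smallskip
\emph{Claim. Every stable set $C\ni z_j$ contains a stable $b$ such that, for each $v\in J$, some $s\in\hat R$ has $s_v=\hat z_v$ and $s_j=b$.}

Let $P'$ denote the supports of $\I'$. Consider the algebra of all tuples $y$ with $(y_j,y_u)\in P'_{ju}$ and $(y_{u'},y_u)\in P_{iu}$ for all $u\in W$. It contains $\hat z$. It is subdirect in the product of the domains, because these conditions form a tree. So its members with $y_J=\hat z_J$ and $y_j\in C$ form a stable set. Take a stable element $y$ of this set. Its entries are stable by Lemma~\ref{image}(2). By (D1) we get $(y_j,y_u)\in R_{ju}$ and $(a,y_u)\in S_{iu}$ for all $u$. Thus $b=y_j$ proves the claim.

\smallskip
Suppose that $|B'|>1$, and take $b$ from the claim for $B'$. By Lemma~\ref{meet} it is stable in $B'$, so it lies in a step $C\prec B'$. In each of the following cases we shrink $B'$.
\begin{itemize}
\item \emph{$C$ is a center.} By Lemma~\ref{descent}(a) we can choose $r$ with $r_j\in C$. We move $z_j$ into $C$ by $(*)$, with parameter $r$.
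\item \emph{$C$ is a nonlinear class.} We pass to the class of $z_j$, using the claim for this class and Lemma~\ref{descent}(a).
\item \emph{$C$ is $p$-linear.} We again pass to the class of $z_j$. If $r_j$ is not in it, take $q$ from (D2) for $R$, $j$ and $B'$, and extend its parameters to $\hat R$. Then $q(z_W)\in R$, and $q$ preserves the conditions involving $S_{iu}$. So $q(\hat z)\in\hat R$. It forms a fork with $q(r)$, and Lemma~\ref{descent}(b) gives a new $r$.
\item \emph{$C$ is $p'$-linear with $p'\ne p$.} By the Chinese Remainder Theorem, some binary term $t$ is the first projection on $\Z_p$ and the second on $\Z_{p'}$. The $p$-unit $t(x,r)$ moves $z_j$ into the class of $r_j$, and we pass to this class.
\end{itemize}
When $B'$ is a singleton, we add $j$ to $J$. In the end $\hat z\in\hat R$.
\end{proof}

We say that a constraint $R$ on $W\subseteq V$ is \emph{known} to $\I$ in either of two cases. It is \emph{small} if $|W|\le d$ and $P_W\subseteq R\le K^W$. It is \emph{inherited} if it is described by some $\I'$ with $\I'[W]\subseteq\I$.

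\begin{lemma}\label{d2}
Suppose in addition that $S$ is the set of all tuples in $\prod E_v$ that satisfy a list of known constraints. Then $\I$ describes $S$.
\end{lemma}

\begin{proof}
We prove (D2) for $p$, $i$ and $B$. Apply Lemma~\ref{local} to $S^B$. Let $U_u$ be the projection of $e(S^B)$ to $u$, and let $U=\prod_uU_u$. Put $q=e\circ q_0$. By (\ref{q0}), $q_u(b)\in U_u$ whenever $(a,b)\in P_{iu}$ for some $a\in B$. Change $q_u$ on all other values to obtain a map $\tilde q_u\colon K\to U_u$. Let $\chi$ be the indicator function of $x_i\in B$, and put
\[
\J=\{f\colon U\to\F_p\;:\;\chi\cdot(f\circ\tilde q)\in\I_p\},\qquad
\G=\{f|_U: f\in\I_p[V]\}.
\]
We check the assumptions of Lemma~\ref{null}. By (C1), $\J$ is closed under the required products. The identity of $*$ and the parameters of $*$ lie in $S$. So $\G$ vanishes at the identity, and $\G^\perp$ is closed under $*$. For $f\in\I_p[V]$, invariance gives $f\circ q\in\I_p[V]$. Moreover, $\chi\cdot(f\circ\tilde q-f\circ q)$ is a sum of functions of at most $d+1$ variables, each vanishing on its support. Hence $\G\subseteq\J$. We obtain a subloop $L$ of zeros of $\I_p[V]$ with $I(L)\subseteq\J$.

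Next we show $L\subseteq S$. A tuple $z\in L$ lies in $\prod E_v$ and satisfies the small constraints. For an inherited constraint $R$ on $W$, take $\pi$ from Lemma~\ref{transfer}. For each $u\in W$, the parameters of $\pi_u$ lift to $S^B$, so $e_u\circ\pi_u$ permutes $U_u$. Thus $e\circ\pi$ permutes $U_W$. It maps the finite set $R\cap U_W$ into itself, and hence onto itself. It also maps $z_W$ into this set, so $z_W\in R$.

Finally, let $i\in W'\subseteq V$, and let $y$ be a zero of $\I_p[W']$ with $y_i\in B$. For $f\in I(L_{W'})\subseteq I(L)$, the function $\chi\cdot(f\circ\tilde q)$ belongs to $\I_p[W']$, since $d_0+1\le d$. So $f$ vanishes at $\tilde q(y)=q(y)$. By Lemma~\ref{retract}, $q(y)\in L_{W'}\subseteq S_{W'}$.
\end{proof}

We can now drop the assumption (D1).

\begin{theorem}\label{conjunction}
Let $\I$ be admissible on $V$, and let $S$ be the set of tuples in $\prod_{v\in V}E_v$ that satisfy a list of constraints known to $\I$. If $\I[V]$ vanishes on $S$, then $\I$ describes $S$. In particular, $S$ is nonempty.
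\end{theorem}

\begin{proof}
Place each inherited constraint on fresh copies of its variables, with the same domains. Let $S^0$ be the product of these constraints and $\prod_{v\in V}E_v$. Let $\I^0$ be the closure of their systems $\I'[W]$ and of the unary functions vanishing on the domains. Now add, one at a time, the small constraints and the equalities between variables and their copies. With each constraint, add the functions of its scope that vanish on it, and take the closure. This gives relations $S^n$ and closed invariant systems $\I^n$ vanishing on them, with supports $P^n$. Identifying all copies with their originals maps $\I^n$ into $\I$. So the unary supports do not shrink, and $\I^n$ is admissible.

We show by induction that $\I^n$ describes $S^n$. By Lemma~\ref{d2} it suffices to check (D1). This holds for $n=0$, since it holds for the factors of $S^0$. Let the next constraint have scope $W$, and let $x\in P^{n+1}_J$ be stable, with $|J|\le2$. The extensions of $x$ form a stable subset of $P^{n+1}_{J\cup W}$. A stable element $y$ of this subset has stable entries and is a zero of $\I^n[J\cup W]$. By Lemma~\ref{extend}, it extends to a tuple of $S^n$. This tuple satisfies the new constraint, as $y$ does. So $x\in S^{n+1}_J$.

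The last $S^n$ projects onto $S$, and $\I^n[W']\subseteq\I[W']$ for $W'\subseteq V$. Hence (D1) and (D2) hold for $\I$ and $S$.
\end{proof}

\noindent\emph{Discussion.} A value in $D_v$ need not occur in any solution, and the theorem makes no claim about unstable tuples. This is why equations of bounded degree are enough even for Horn relations, of which there are doubly exponentially many.

\section{Constructing the Programs}\label{programs}

\subsection{From Protocols to Programs}

The \emph{label} of a node records its kind, whether it is a first child, a second child or the root, the atoms true on its bag, and the equalities between its entries and those of adjacent bags. It has $w^{O(1)}$ bits. Each bit and its negation are defined by a program of size $w^{O(1)}$. For atoms this is immediate. A replacement node $t$ is recognized by the body
\[
\child_1(t',t),\ \bag(t,x_0,\bar x),\ \bag(t',x_0',\bar x),\ \neg\bag(t',x_0,\bar x).
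\]
A permutation node is recognized by an entry that changes position. Since the entries of a bag are distinct, the kind of the node and the equalities that hold imply all inequalities.

In a \emph{protocol}, one token moves along the tree, starting at the root. When a node receives it, a Boolean circuit maps the label, the state of the node and the message on the token to a new state. The circuit also gives a neighbor and a message for it or, at the root, a final answer. All nodes use the same circuit and initial state. The \emph{cost} $\kappa\ge w$ bounds the size of the circuit, including its inputs and outputs, and the number of visits to each node.

\begin{lemma}\label{compile}
A property decided by a protocol of cost $\kappa$ has a program of size $\kappa^{O(1)}$. Both the property and its complement have nondeterministic tree automata, reading labels, with $2^{O(\kappa^2)}$ states.
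\end{lemma}

\begin{proof}
In a tree, the token returns to a node along the edge by which it left. Let the state record this edge and the number of messages sent and received on each edge. Introduce a unary predicate for each visit number, wire and truth value. Gates are evaluated by positive rules. Further predicates say that bit $b$ of the $n$-th message sent on a given edge has a given value. If the state after a visit shows that the node awaits the $n$-th message from a certain neighbor, a rule copies that message to the input wires of the next visit. Each rule is guarded by a $\bag$-atom or a $\child_i$-atom. By induction along the run, exactly the true facts are derived.

The automata use crossing sequences. The state at a node is the sequence of messages on the edge to its parent, and a transition checks the sequences at a node against the circuit. By induction on time, the actual run follows any family of sequences that passes these checks. So the answer at the root is correct.
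\end{proof}

\subsection{Deciding a Test}

\begin{theorem}\label{protocol}
If $\Gamma$ is Taylor, satisfiability over $\Gamma$ is decided by a protocol of cost $w^{O(1)}$.
\end{theorem}

\begin{proof}
A node $t$ stores a set $D^t_v$ for each variable in its bag, initially $K$, and the latest reply of each child. Let $W_t$ be the set of variables it shares with its parent. A call to $t$ specifies a set for each variable of $W_t$. The node intersects its own sets with these and then repeats the following.
\begin{enumerate}
\item Let $\I^t$ be the closure of the stored replies, of the functions of a scope that vanish on its constraint (for all constraints within the bag), and of the unary functions that vanish on the sets $D^t_v$.
\item Replace each $D^t_v$ by the unary support of $\I^t$. If one is empty, send ``no'' up to the root.
\item If some child has not yet been called with the present sets on its shared variables, call it and store its reply. Otherwise reply $\I^t[W_t]$; the root answers ``yes''.
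\end{enumerate}

\emph{Cost.} Fix $b_0\in K$. The products of indicators $[x_v=b]$ with $b\ne b_0$, on at most $k$ distinct variables, form a basis of the functions of degree at most $k$. It has $w^{O(1)}$ members. Applying (C1) and (C2) is linear algebra in this basis, and every round except the last increases a dimension. So a visit takes time $w^{O(1)}$. The sets only shrink, so each node is called at most $|K|(w+1)+1$ times.

\emph{Correctness.} By induction on time, each solution is a zero of every system computed. So ``no'' is correct. By the same induction and Lemma~\ref{invariant}, all sets are subalgebras and all systems are invariant.

Suppose the answer is ``yes''. The last call from $t$ to a child $t'$ used the final sets of $t$, and $t$ took the reply into account afterwards. So $D^t_v=D^{t'}_v$ for shared $v$. Call the common set $D_v$. For these domains, all final systems $\I^t$ are admissible. Let $S_t$ consist of the assignments to the bag of $t$ that extend to a solution of the subtree below $t$, with all values in the algebras $E_v$. It is defined within $\prod E_v$ by the constraints in the bag and the projections $(S_{t'})_{W_{t'}}$ for the children $t'$.

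We show, from the leaves upwards, that $\I^t$ describes $S_t$. The constraints in the bag are small. By the induction hypothesis, the projections are inherited. All generators of $\I^t$ vanish on $S_t$, so Theorem~\ref{conjunction} applies. At the root we obtain a solution.
\end{proof}

\subsection{Adding Set Quantifiers}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
Extend the labels by the membership of bag entries in the quantified sets and in $\{x\}$. Every constraint produced by a test can then be read off the label of a node that contains its scope. We run the protocols for the tests one after another. If $\Gamma$ is Taylor, the Boolean combination $\psi$ has cost $\kappa=w^{O(1)}$ by Theorem~\ref{protocol}. For any $\Gamma$ it has cost $\kappa=2^{O(w)}$, since each node can send up its table of extendable assignments. For $j=0$ we are done by Lemma~\ref{compile}.

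For $j\ge1$, start from the automata for $\psi$ and $\neg\psi$. Whether the extended labels encode sets consistently is checked with $2^{O(w)}$ states. Write the prefix as $\exists\bar X_1\neg\exists\bar X_2\neg\cdots\exists\bar X_j$. Each block is a projection, and there are $j-1$ complementations. We obtain a nondeterministic automaton with $\exp_j(\kappa^{O(1)})$ states. We may assume that $x$ is given by marking one of its occurrences in a bag, the others being guessed and checked.

As in \cite[Section 5.3]{GPW}, the program makes two passes. For each state $q$, it derives bottom-up the nodes whose unmarked subtree has a run reaching $q$. It derives top-down the nodes at which $q$ extends to an accepting run on the unmarked remainder of the tree. It selects a bag entry if some transition for the label with that entry marked connects such states. The size is polynomial in the number of states and labels, and hence is $\exp_j(\kappa^{O(1)})$.
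\end{proof}

\begin{corollary}
If $\Gamma$ is Taylor, the relevant variables of an abduction problem over $\Gamma$, given with a decomposition of width $w$, can be listed in time $2^{w^{O(1)}}\cdot|\A_{td}|$.
\end{corollary}

\begin{proof}
Combine Example~\ref{relevance} with the construction above and \cite[Theorem 4.4]{GPW}.
\end{proof}

\section{Lower Bounds}\label{lower}

Two players who hold subsets of an $N$-element set need $\Omega(N)$ bits of communication to decide whether these intersect \cite{KN}. We may assume that both subsets are nonempty.

\begin{lemma}\label{cut}
Let a structure be the union of two parts, one known to each player, that share a fixed set of $w+1$ elements. Suppose each part has a decomposition of width $w$ with this set as a bag. If a query has a program of size $s$ for width $w$, then each player can learn the answer on their part with $(s+w)^{O(1)}$ bits of communication.
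\end{lemma}

\begin{proof}
Let the root be a branch node whose bag is the shared set. Below each child put a path of $s+1$ permutation nodes, followed by a normalized decomposition of one part. Call the root, these paths and the shared elements \emph{common}. The players first exchange the atoms on the shared elements.

Consider a ground rule whose extensional atoms hold. It involves either the elements of one input atom, or at most $s$ connected nodes and entries of their bags. So all its non-common elements belong to one player, who knows this ground rule. The players take turns applying their rules and announcing the new facts that are 0-ary or concern common elements. There are $O(s(s+w))$ such facts. When neither has anything to announce, they have computed the least fixpoint.
\end{proof}

In each construction below, deleting the shared elements leaves a structure of bounded treewidth. So Lemma~\ref{cut} applies with $w$ exceeding their number by a constant, after padding the shared set with unused variables or attributes.

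\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
Let $\Gamma$ not be Taylor. Then there are disjoint nonempty $K_0,K_1\subseteq K$ such that every polymorphism preserves $K_0\cup K_1$ and acts as a projection on the two classes; see \cite[Corollary 3]{Zhu24}. We read these classes as false and true.

For a clause with two or three distinct variables, let $R$ be its set of satisfying tuples over $K_0\cup K_1$. It is preserved by all polymorphisms. Write its tuples as the rows of a matrix. The columns are distinct elements of $\Gamma^{|R|}$, and the homomorphisms $\Gamma^{|R|}\to\Gamma$ send them to exactly the tuples of $R$. So a copy of $\Gamma^{|R|}$ expresses the clause. Longer clauses are split by a chain of new variables.

The shared variables are $\bar z=(z_1,\dots,z_n)$, where $n\ge2$. For $X\subseteq\{0,1\}^n$, let $F_X$ consist of the clauses $\bar z\ne\bar u$ for $\bar u\notin X$. Put $\U_0=\{0,1\}^n$, and let $\U_{l+1}$ consist of the subsets of $\U_l$ of size $|\U_l|/2$. Then $|\U_j|=\exp_{j+1}(\Omega(n))$. The players hold $X,Y\subseteq\U_j$. By Lemma~\ref{cut}, it suffices to make the query decide whether $X$ and $Y$ intersect.

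\smallskip
\emph{Satisfiability $(j=0)$.} The formula $F_X\wedge F_Y$ is satisfiable iff $X\cap Y\ne\emptyset$.

\smallskip
\emph{Relevance $(j=1)$.} Fix $b\in K_1$, add a shared variable $m$, and let $N=\{m=b\}$. For each $X'\in X$, the first player has a hypothesis $h=b$ on a new variable $h$, and the clauses of $F_{X'}$ extended by $\neg m\vee\neg h$. The second player does the same with $F_{\U_0\setminus Y'}$ for $Y'\in Y$. Each player numbers these variables $h_1,h_2,\dots$ and allows at most one to be true, using new variables $c_l$ and the clauses
\[
\neg h_l\vee c_l,\qquad \neg c_{l-1}\vee c_l,\qquad \neg h_l\vee\neg c_{l-1}.
\]
A set of hypotheses is consistent iff it contains at most one from each player. It is an explanation iff it contains one from each and $X'\subseteq Y'$, which means $X'=Y'$. So some variable is relevant iff $X\cap Y\ne\emptyset$.

\smallskip
\emph{Arbitrary $j\ge1$.} The sets $X$ and $Y$ intersect iff there are $X'\in X$ and $Y'\in Y$ such that $X'$ and $\U_{j-1}\setminus Y'$ do \emph{not} intersect. The first player forms a tree of depth $j$ with root $X$, in which the children of a set are its members. The second player forms a tree with root $Y$, in which the children of a set are the complements of its members. A leaf $Z\subseteq\U_0$ carries its own copy of $F_Z$ over the shared variables $\bar z$. Each atom of this copy has the leaf as an extra argument. Replace the branching at each node of depth $l-1$ by a binary tree of \emph{stage} $l$. Record its root in a unary relation and its branchings in a ternary relation for that stage.

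Let $\lambda_l$ say the following. On the roots of stage $l$, the set $X_l$ agrees with $X_{l-1}$; for $l=1$ it contains both roots. At each branching of stage $l$, it contains exactly one child if it contains the parent, and none otherwise. This is a test, since a violation can be made to assign two different constants to one variable. Let $\theta$ be the test that selects the atoms whose leaf is in $X_j$. Then
\[
\exists X_1\big(\lambda_1\wedge\neg\exists X_2(\lambda_2\wedge\neg\cdots\exists X_j(\lambda_j\wedge\neg\theta)\cdots)\big)
\]
holds iff $X\cap Y\ne\emptyset$. Its prenex form is in $\Sigma_j(\Gamma)$.
\end{proof}

The same lemma shows that the orderings of the bag used in the PRIMALITY program of \cite{GPW} are not wasteful. Schemas are encoded as in that paper, with attributes and dependencies as elements.

\begin{proposition}
Every program for PRIMALITY has size $2^{\Omega(w\log w)}$.
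\end{proposition}

\begin{proof}
The players hold sets $X,Y$ of permutations of $\{1,\dots,n\}$. The shared attributes are $a$, $m$ and $z_i,z_i'$ for $i\le n$. For $\pi\in X$, $\sigma\in Y$ and $i\le n$, take the dependencies
\[
a\,h_\pi\,z_{\pi(1)}\cdots z_{\pi(i)}\to z'_{\pi(i)},\qquad
a\,h'_\sigma\,z'_{\sigma(1)}\cdots z'_{\sigma(i-1)}\to z_{\sigma(i)}.
\]
Add $z_i\to a$, $z'_i\to a$ and $z_1'\cdots z_n'\to m$. Each player numbers their $h$-attributes and adds $h_l\to c_l$, $c_{l-1}\to c_l$ and $h_lc_{l-1}\to a$, with new attributes $c_l$. Finally, let $m$ determine each of the attributes introduced.

The attribute $a$ is prime iff some closed set without $a$ becomes a superkey when $a$ is added \cite[Section 2.3]{GPW}. A closed set without $a$ contains none of $m,z_i,z_i'$ and at most one $h$-attribute of each player. Every such choice of $h$-attributes occurs. After adding $a$, we can derive $m$ iff both $h_\pi$ and $h'_\sigma$ are present and $\pi=\sigma$. Indeed, if $i$ is the first position where they differ, then $z_{\pi(i)}$ needs $z'_{\sigma(i)}$, which in turn needs $z_{\pi(i)}$. So $a$ is prime iff $X\cap Y\ne\emptyset$. Lemma~\ref{cut} gives $(s+w)^{O(1)}\ge n!$ with $w=2n+O(1)$.
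\end{proof}

\section{Conclusion}\label{conclusion}

The PRIMALITY program of \cite{GPW} saves an exponential because Horn derivations can be checked with little information at each bag. We have shown that, among finite languages with constants, the same saving is available for exactly the Taylor languages. This holds for abduction, and for any fixed number of quantifier blocks in front of the tests. One construction covers all these languages, and it never uses their polymorphisms.

Our exponent $k$ grows quickly with the domain, so we make no claim about practical running times. We do not know whether the exponent of $w$ can be made independent of the domain. Two variants also lie outside Theorem~\ref{main}: unary queries with $j=0$, and abduction with an unbounded conjunction of observations. Both involve one test for each element of the input, and their classification remains open.

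\end{document}
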